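# Planar total-variation problems with band-limited measurements can be solved in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inverse problems on the two-dimensional torus, regularized by the isotropic total variation of the gradient. The $m$ measurement functions are trigonometric polynomials of degree at most $K$ with rational coefficients. The data term is convex, nonnegative and computable in polynomial time, and a bound on the mean of a minimizer is known. We give a deterministic algorithm that reaches the minimum of the infinite dimensional problem within $\varepsilon$ in $(K+S+\log(1/\varepsilon))^{O(\log K)}$ bit operations, where $S$ is the input size. Its output is a constant plus a combination of at most $m$ indicator functions of sets with piecewise polynomial boundaries. No uniqueness or nondegeneracy condition is needed. The main step is a global algorithm for the prescribed curvature problem, which also evaluates the Rudin–Osher–Fatemi denoising of a band-limited image to any precision.

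## 1 Introduction

Consider an image $u$ on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$, observed through $m$ numbers $(Au)_i=\int a_iu$. Following Rudin, Osher and Fatemi [18], a standard estimate of $u$ is a solution of
$$\min_{u\in BV(\mathbb T)}J(u):=f(Au)+TV(u),\qquad TV(u)=\int_{\mathbb T}|Du|,\tag{1}$$
where $f$ measures the fit to the data and $|\cdot|$ is the Euclidean norm.

Flinth and Weiss [11] studied such problems when the gradient is replaced by an operator with values in scalar measures. They showed that some solution consists of at most $m$ atoms. They also showed that, for piecewise linear or univariate trigonometric measurements, the infinite dimensional problem reduces to finite convex programs. They left the gradient in dimension two as an uncovered case.

The structural half of that case was settled by Boyer et al. [3] and by Bredies and Carioni [4]: the atoms are indicator functions of sets. This paper is about the computational half. An exact finite reformulation is valuable because the cost of solving it grows with $\log(1/\varepsilon)$, whereas the cost of a grid grows with a power of $1/\varepsilon$. We ask whether this advantage survives for (1). The difficulty is that the atoms now form an infinite dimensional family. Even testing the dual constraint requires a global search over closed curves.

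**Contributions and related works.** For band-limited measurements, we solve (1) in time polynomial in $\log(1/\varepsilon)$ for each fixed bandwidth, and quasi-polynomial in the bandwidth. The same holds for the prescribed curvature problem and for pointwise denoising, provided that the amplitude of the data is counted along with its bandwidth. These are complexity results: the constants are large, and we do not propose the algorithm as a practical solver.

To our knowledge, earlier unconditional guarantees were polynomial in $1/\varepsilon$. Finite differences and finite elements have algebraic convergence rates [7]. De Castro, Duval and Petit [9] introduced an off-the-grid Frank–Wolfe method. Each of its steps is a weighted Cheeger problem, which they treat on a grid and then refine locally. Cristinelli, Iglesias and Walter [8] proved linear convergence of a related method under structural assumptions on the solution, given exact solutions of prescribed curvature problems. Theorem 2 below supplies that subroutine to any precision. A logarithmic dependence on $1/\varepsilon$ is known for shortest paths in weighted polygonal regions [16], where the problem is convex once the crossed edges are fixed. Here it remains nonconvex. It is submodular, but general algorithms for continuous submodular functions are again polynomial in $1/\varepsilon$ [1, 2].

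We borrow several ideas: the ordering of minimizers of submodular functions [21], Thurston's jiggling of a triangulation [20], and cyclic reduction for tridiagonal systems [5]. Cutting a map into pieces with controlled complex extensions is in the spirit of Yomdin [22], and our recursion has the shape of Gusfield's bound for parametric shortest paths [13]. The main new point is that a nonconvex cyclic reduction needs only polynomially many branches per round.

## 2 Main results

### 2.1 Notation

The perimeter of $E\subset\mathbb T$ is $\operatorname{Per}(E)=TV(1_E)$. A trigonometric polynomial has degree at most $K$ if its frequencies lie in $[-K,K]^2$. A *spline set* is a set bounded by finitely many arcs, each parametrized by polynomials with rational coefficients.

We write $\varepsilon=2^{-B}$ and count time in bit operations. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. The coordinatewise minimum and maximum are $\wedge$ and $\vee$. A function $F$ is *submodular* if $F(u\wedge v)+F(u\vee v)\le F(u)+F(v)$.

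We use two consequences of the ellipsoid method [12, Corollary 4.2.7 and Theorem 4.3.13]. In both, the number of operations and oracle calls is polynomial in the dimension, in $B$ and in the bit length of the data.

* **(E1)** A linear function can be maximized within $2^{-B}$ over a convex body with known inner and outer balls, given a weak separation oracle. On input $(q,\tau)$, such an oracle either asserts that $q$ is within $\tau$ of the body, or separates $q$ from it up to $\tau$.
* **(E2)** A finite convex function can be minimized within $2^{-B}$ over a ball or a cube, given an oracle that evaluates it to any requested precision.

### 2.2 Assumptions

**Assumption 1 (measurements).** The $a_i$ are real trigonometric polynomials of degree at most $K$, with $K\ge2$. Their coefficients are rational, of total bit length at most $S$.

**Assumption 2 (data term).** The function $f:\mathbb R^m\to[0,\infty)$ is convex. At a rational point it can be evaluated within $2^{-B}$ in time polynomial in $S$, $B$ and the bit length of the point. Problem (1) has a minimizer with $|\int u|\le2^S$.

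After a polynomial enlargement of $S$, Assumption 2 holds for $\kappa\|\cdot-b\|_2^2$ and $\kappa\|\cdot-b\|_1$, with $b$ and $\kappa>0$ rational. Indeed, either $A1=0$ and the mean is irrelevant, or coercivity bounds it.

### 2.3 Resolution of the inverse problem

**Theorem 1.** *Under Assumptions 1 and 2, a deterministic algorithm computes in time $(K+S+B)^{O(\log K)}$ a function*
$$u=c+\sum_{j=1}^pd_j1_{E_j},\qquad p\le m,$$
*such that $J(u)\le\min_{BV(\mathbb T)}J+2^{-B}$. The numbers $c,d_j$ are rational, and each $E_j$ is a spline set with $O(K^2)$ arcs.*

The theorem rests on the following result about the prescribed curvature functional
$$G_\eta(E)=\operatorname{Per}(E)-\int_E\eta .$$

**Theorem 2.** *Let $n\ge2$ be an integer. Let $\eta$ be a real trigonometric polynomial of degree at most $n$, with $\|\eta\|_\infty\le n$ and rational coefficients of total bit length at most $S$. A deterministic algorithm computes in time $(n+S+B)^{O(\log n)}$ a spline set $E$ with $O(n^2)$ arcs such that*
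$$G_\eta(E)\le\min G_\eta+2^{-B},$$
*where the minimum is over all sets of finite perimeter. The perimeter and Fourier coefficients of $E$ can be computed to any precision in polynomial time.*

We deduce Theorem 1 now and prove Theorem 2 in Section 3.

*Proof of Theorem 1.* Below, "poly" means polynomial in $K+S+B$, and all tolerances $\tau$ are of the form $2^{-\rm poly}$.

**Step 1: reduction to a norm.** Let $(e_j)$ be the nonconstant sines and cosines of degree at most $K$. Put $\hat u=(\int e_ju)_j$ and $\eta_q=\sum q_je_j$. The formula
$$N(v)=\min\{TV(u):\hat u=v\}$$
defines a norm. Since $Au$ is a rational linear function of $(\int u,\hat u)$, problem (1) is a finite dimensional convex problem in these variables, with $N(\hat u)$ in place of $TV(u)$.

A minimizer has $TV(u)\le f(0)$, so by Assumption 2 we may restrict to a ball of radius $2^{\rm poly}$. On such balls $f$ is $2^{\rm poly}$-Lipschitz, since it is convex and its values at the vertices of a larger cross-polytope are at most $2^{\rm poly}$. By (E2), it remains to evaluate $N(v)$ and to find a function that nearly attains it.

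**Step 2: the dual problem.** By the coarea formula,
$$N(v)=\max_{q\in\mathcal Q}\langle q,v\rangle,\qquad \mathcal Q=\{q:G_{\eta_q}(E)\ge0\text{ for all }E\}.$$
Since $\eta_q$ has mean zero, the isoperimetric inequality gives
$$\Big|\int_E\eta_q\Big|\lesssim\|\eta_q\|_\infty\min(1,\operatorname{Per}(E)^2).\tag{2}$$
Hence $\mathcal Q$ contains a ball of radius $\gtrsim1/K$ about the origin.

Tile $\mathbb T$ by squares of side $1/(100K)$. Given $(q,\tau)$ with $\tau$ small, evaluate $G_{\eta_q}$ within $\tau$ on these squares and their complements. A computed value below $-\tau$ gives a separating hyperplane. If there is none, then $\|\eta_q\|_\infty\lesssim K$, because Bernstein's inequality gives $|\eta_q|\ge\|\eta_q\|_\infty/2$ on one of the squares. This also provides an outer ball for $\mathcal Q$.

In the latter case, apply Theorem 2 with $n=O(K)$ and accuracy $\tau$, and test the resulting set in the same way. Either we obtain a separating hyperplane, or $\min G_{\eta_q}\ge-3\tau$. Suppose then that $(1-\theta)q$, with $0<\theta<1$, violates the constraint of a set $E$. We have $\operatorname{Per}(E)\gtrsim1/K$ by (2), and $G_{\eta_q}(E)<-\theta\operatorname{Per}(E)$. Thus $\theta\lesssim K\tau$, and $q$ is close to $\mathcal Q$. We have built a weak separation oracle, and (E1) evaluates $N(v)$.

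**Step 3: return to the primal.** Let $\mathcal E$ consist of the squares, their complements, and the sets used for separation in Step 2. They all have perimeter $\gtrsim1/K$. Every answer of the oracle is also valid for the larger polytope defined by the constraints in $\mathcal E$ alone. The maxima over this polytope and over $\mathcal Q$ therefore agree to the requested accuracy. By linear programming duality, there are $d_E\ge0$ with
$$\sum_{E\in\mathcal E}d_E\widehat{1_E}=v,\qquad\sum_{E\in\mathcal E}d_E\operatorname{Per}(E)\le N(v)+\tau .$$
We find such coefficients, up to small errors, by a linear program with rounded data. We then choose $c$ to match the mean.

Finally, minimize $\sum d_E\operatorname{Per}(E)$ over $d\ge0$ with $\sum d_EA1_E$ fixed, again with rounded data. A basic solution has at most $m$ nonzero entries. Rounding errors are controlled because $\sum d_E\lesssim K(N(v)+1)$. We conclude with $TV(u)\le\sum d_E\operatorname{Per}(E)$. ∎

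#### 2.3.1 Example 1: Fourier sampling and blur

Assumption 1 covers arbitrary subsets of the Fourier coefficients up to frequency $K$. It also covers samples or pixel averages taken after a band-limited blur, when the resulting coefficients are rational.

Feasible equality constraints $Au=b$ are handled by $f=\kappa\|\cdot-b\|_1$. If $T^*$ is the constrained minimum, the output satisfies $TV(u)\le T^*+\varepsilon$ and $\|Au-b\|_1\le(T^*+\varepsilon)/\kappa$. Only the bit length of $\kappa$ enters the running time.

#### 2.3.2 Example 2: the space $BV(]0,1[^2)$

Let the measurement functions on the open square be combinations of the products $\cos(\pi k_1x_1)\cos(\pi k_2x_2)$. Even reflection turns the problem into one over symmetric functions on a torus. Averaging an arbitrary function over the four reflections preserves its measurements and does not increase $TV$. Theorem 1 therefore applies after rescaling, with $4m$ sets in place of $m$.

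#### 2.3.3 Example 3: denoising

**Corollary 1.** *Let $g$ satisfy the assumptions on $\eta$ in Theorem 2, and let $u$ minimize $TV(u)+\frac12\int_{\mathbb T}(u-g)^2$. At any rational point of bit length at most $S$, the value of $u$ can be computed within $2^{-B}$ in time $(n+S+B)^{O(\log n)}$.*

### 2.4 Submodular chains

The proof of Theorem 2 describes a curve by the points where it crosses the edges of a mesh. Its energy is then a sum of terms, each coupling two consecutive points.

An *$L$-link* is a polynomial $\lambda(x,y)$ of degree at most $L$ in each variable, with coefficients in $2^{-L}\mathbb Z$, such that
$$|\lambda|\le2^L\quad\text{and}\quad\operatorname{Re}\partial_x\partial_y\lambda\le-2^{-L}\qquad\text{for complex }|x|,|y|\le4 .$$
A *chain* with $k$ variables is a function
$$F(u)=\sum_i\lambda_i(u_i,u_{i+1}),\qquad u\in[0,1]^k,$$
where the sum runs along a path or a cycle and the $\lambda_i$ are $L$-links. A chain is submodular, since its mixed derivatives are nonpositive. It need not be convex in any variable.

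**Theorem 3.** *A point $u\in[0,1]^k$ with $F(u)\le\min F+2^{-L}$ can be computed deterministically in time $(kL)^{O(\log k)}$ for every chain $F$.*

## 3 Proofs

### 3.1 Submodular chains

We begin with two lemmas. The first turns analytic functions into links.

**Lemma 1.** *Let $\lambda$ be holomorphic for $|x|,|y|<8$ and real at real points, with $|\lambda|\le2^L$ and $\operatorname{Re}\partial_x\partial_y\lambda\le0$. From polynomially many evaluations of $\lambda$, one can compute an $O(L)$-link within $2^{-L}$ of $\lambda$ on $[0,1]^2$.*

*Proof.* Truncate the Taylor series at degree $O(L)$, and compute its coefficients to $O(L)$ bits by the trapezoidal rule for Cauchy's integral on $|x|=|y|=6$. With suitable constants, this changes $\lambda$ and $\partial_x\partial_y\lambda$ by at most $2^{-3L}$ for $|x|,|y|\le4$. Then subtract $2^{-2L}xy$. ∎

A polynomial of degree $D$ is small on at most $D$ intervals. The second lemma says that this remains true when the polynomial drifts by an amount controlled by its own values. We write $\|P\|_X=\sup_X|P|$.

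**Lemma 2.** *Let $D\ge1$, $\mu>0$, and let $z_1<\dots<z_M$ be real with $z_M-z_1\le1/(8D^2)$. Let $\mathbb D$ be the closed complex disc of radius $1$ about $z_1$. Let $P_1,\dots,P_M$ be real polynomials of degree at most $D$ such that $|P_j(z_j)|\le\mu$ for all $j$, and*
$$\|P_j-P_i\|_{\mathbb D}\le\tfrac1{12}\max\big(\|P_i\|_{[z_i,z_j]},\mu\big)\qquad(i<j).\tag{3}$$
*Then the indices can be split into at most $D$ blocks of consecutive indices, such that $\|P_j\|_I\le6\mu$ for each $j$, where $I$ is the convex hull of the points in the block of $j$.*

*Proof.* For a nonconstant real polynomial $P$, each component of a set $\{|P|<a\}\subset\mathbb C$ contains a zero, by the minimum principle. It also meets $\mathbb R$ in an interval. Indeed, a path joining two of its real points encloses, together with its mirror image, the segment between them, and the maximum principle applies.

Let $\theta=\|P_1\|_{[z_1,z_M]}$. If $\theta\le3\mu$, one block suffices by (3). Otherwise put $P=P_1$. Then
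$$\|P_j-P\|_{\mathbb D}\le\theta/6,\qquad|P(z_j)|<\theta/2\qquad\text{for all }j.\tag{4}$$

We claim that the component of $\{|P|<\theta/2\}$ containing $z_j$ lies in $\mathbb D$. If not, it meets every circle of radius at most $1/2$ about $z_j$. Write $P(z_j+\zeta)=a\prod(\zeta-\zeta_l)$ and set $P^*(r)=|a|\prod(r-|\zeta_l|)$. Then $|P^*|\le\theta/2$ on $[0,1/2]$. With $w=1/(8D^2)$, the extremal property of the Chebyshev polynomial $T_D$ gives
$$\theta\le|P^*(-w)|\le\tfrac\theta2T_D(1+4w)\le\tfrac\theta2\cosh1<\theta,$$
a contradiction.

Group the indices according to the component $\Omega$ containing $z_j$. Each group is a block. Put $\theta'=\theta/3$. By (4) and Rouché's theorem, the polynomials of a block satisfy:

1. $|P_j|\ge\theta'$ on $\partial\Omega$;
2. $|P_j|\le2\theta'$ on the convex hull of the block's points;
3. they all have the same positive number of zeros in $\Omega$ as $P$.

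If $\theta'\le3\mu$, stop. Otherwise repeat inside each block, with its first polynomial as $P$ and with $\theta'$ as $\theta$. Property 2 and (3) give (4) again. Property 1 keeps the new components inside $\Omega$.

The sum of the zero counts over all blocks starts at most $D$ and never increases. Each count is positive, so there are at most $D$ blocks at the end. ∎

*Proof of Theorem 3.* We may assume that $L$ exceeds a large constant and that $k\le2^L$. If $k<10$, bisection and the decision procedure for real polynomial inequalities in a fixed number of variables [17] take polynomial time. Let $k\ge10$ and put $\delta=2^{-4L}$.

Choose a *pivot* $p$: the middle variable of a path, or any variable of a cycle. Mark at least $k/5$ pairwise nonadjacent variables, none of them the pivot or an end of the path. We will find polynomially many boxes in which all marked variables can be eliminated.

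**Step 1: ordered boxes.** Let $V(t)=\min\{F(u):u_p=t\}$, and call $F(u)-V(u_p)$ the *defect* of $u$. Fixing the pivot leaves two paths with at most $k/2$ variables, or one path if $F$ is a cycle. The terms involving the pivot become univariate. We round them and absorb them into the adjacent links. Thus, for any $t$ with $O(L)$ bits, recursive calls with $O(L)$-links give a point with $u_p=t$ and defect at most $\delta^{14}$. Its coordinates can be rounded to $O(L)$ bits.

Suppose that $u^-\le u^+$ and $u^-_p\le u_p\le u^+_p$. Since $F(u\wedge u^-)\ge V(u_p^-)$, submodularity shows that $F(u\vee u^-)-F(u)$ is at most the defect of $u^-$. The same argument applies to $u^+$. Hence the *clamp* $(u\vee u^-)\wedge u^+$ lies in the box $[u^-,u^+]$, has the same pivot as $u$, and increases $F$ by at most the sum of the two defects.

Compute points $u^0,u^1$ as above for $t=0,1$, and start from the box $[u^0,u^0\vee u^1]$. To split a box, compute a point for the midpoint of its pivot interval and clamp it to get $u$. The children are $[u^-,u]$ and $[u,u^+]$. We stop at boxes that are *good*, in the sense of Step 2, and at depth $4L$.

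The boxes of one depth are ordered: the upper corner of each is below the lower corner of the next. Corners at depth $j$ have defect at most $3^{j+1}\delta^{14}\le\delta^{11}$.

**Step 2: good boxes.** Let $z$ be a marked variable with neighbours $x,y$. Write the terms involving it as
$$\Phi(x,z,y)=\lambda(x,z)+\lambda'(z,y).$$
Put $c=-\partial_x\partial_z\lambda(0,0)$ and $c'=-\partial_z\partial_y\lambda'(0,0)$. By the inequalities of Harnack and Cauchy, on the bidisc of radius $3$ the function $-\partial_x\partial_z\lambda$ has real part and modulus $\asymp c$, and gradient $O(c)$. The same holds for $\lambda'$ with $c'$. For complex arguments of modulus at most $3$, it follows that
$$|\partial_z^j\Phi(x,z,y)-\partial_z^j\Phi(x',z,y')|\lesssim c|x-x'|+c'|y-y'|,\qquad j=1,2.\tag{5}$$

Call a corner *interior* if $z\in[\delta,1-\delta]$. At such a corner, $|\partial_z\Phi|\le\delta^4$. Otherwise, as $|\partial_z^2\Phi|\le1/\delta$, moving $z$ by $\delta^6$ would lower $F$ by more than the defect.

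Let $(x,z,y)\le(x',z',y')$ come from two interior corners, and put $P=\partial_z^2\Phi(x,\cdot,y)$. Then
$$\sigma:=c(x'-x)+c'(y'-y)\asymp\partial_z\Phi(x,z',y)-\partial_z\Phi(x',z',y')\le\int_z^{z'}P+2\delta^4.\tag{6}$$
The ordering is essential here: it prevents the displacements of $x$ and $y$ from cancelling.

Fix a large absolute constant $R$, and then a small one $w_0\le1/R$. Both are specified in Step 4. For a box $[u^-,u^+]$, put $r=z^+-z^-$ and $P=\partial_z^2\Phi(x^-,\cdot,y^-)$, and write
$$P(z^-+Rr\zeta)=\sum_jp_j\zeta^j,\qquad\mu=\sum_j|p_j|.$$
The box is *good* if all its sides are at most $w_0$ and each marked variable satisfies one of the following:

* (a) $r\le\delta$;
* (b) both corners are interior and $\mu\le\delta$;
* (c) both corners are interior and $\sum_{j\ge1}|p_j|\le|p_0|/100$.

This can be tested in polynomial time.

**Step 3: at each depth, only $O(kL^7)$ boxes are not good.** Since the boxes are ordered, at most $k/w_0$ of them have a side larger than $w_0$. Fix a marked variable. At most two boxes have $r>\delta$ and a corner that is not interior. The remaining boxes in which this variable fails (a)–(c) satisfy
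$$\delta<r\le w_0,\qquad\delta<\mu\lesssim2^L,\qquad\sum_{j\ge1}|p_j|\ge\mu/101.\tag{7}$$
Divide them into $O(L^4)$ classes. In each class, $r\in[r_0/2,r_0]$, $\mu\in[\mu_0/2,\mu_0]$, and $z^-$ lies in a fixed interval of length $1/(8L^2)$.

Let $z_j$ and $P_j$ be the lower endpoints and the polynomials of one class, in increasing order. Then $|P_j(z_j)|\le\mu_0$. By (5) and (6),
$$\|P_j-P_i\|_{\{|z|\le2\}}\lesssim L^{-2}\|P_i\|_{[z_i,z_j]}+\delta^4\qquad(i<j).$$
As $L$ is large, Lemma 2 applies with $D=L$ and $\mu_0$.

For a block with at least two points and convex hull $I$, Markov's inequality gives $|P_j^{(l)}(z_j)|\le6\mu_0(2L^2/|I|)^l$. Together with (7), this yields
$$\mu_0/202\le6\mu_0\big(e^{2L^2Rr_0/|I|}-1\big).$$
Thus $|I|\lesssim L^2r_0$. The points $z_j$ are at least $r_0/2$ apart, so a block has $O(L^2)$ elements and a class has $O(L^3)$. Summing over classes and variables proves the claim.

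**Step 4: elimination in a good box.** In cases (a) and (b), set $z=z^-$. This changes $F$ on the box by $O(2^L\delta)$. In case (b) this holds because (5) and (6) give $|\partial_z\Phi|\lesssim\delta$ on the box. The resulting function of $(x,y)$ has zero mixed derivative.

Suppose that only (c) holds. Then $r|p_0|\ge\delta^2/2$. Inequality (6) for the two corners forces $p_0>0$ and $\sigma\lesssim rp_0$. Consider the complex region
$$|x-x^-|\le8(x^+-x^-),\qquad|y-y^-|\le8(y^+-y^-),\qquad|z-z^-|\le Rr.$$
By (5), for small $w_0$ we have on this region
$$|\partial_z\Phi(x,z^-,y)|\le C_1rp_0,\qquad|\partial_z^2\Phi-p_0|\le p_0/100+O(rp_0)\le p_0/50,$$
where $C_1\ge1$ does not depend on $R$. Choose $R=2C_1$. Then $z\mapsto z-\partial_z\Phi/p_0$ is a contraction of the $z$-disc into itself. Its fixed point $\hat z(x,y)$ is holomorphic, real at real points, and computable by iteration. Implicit differentiation gives
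$$\partial_x\partial_y\big[\Phi(x,\hat z(x,y),y)\big]=-\frac{(\partial_x\partial_z\lambda)(\partial_z\partial_y\lambda')}{\partial_z^2\Phi}.$$
This has negative real part when $w_0$ is small. Indeed, the negatives of the two factors in the numerator have arguments $O(Rw_0)$, and the denominator is within $p_0/50$ of $p_0$.

For real $(x,y)$ in the box, convexity in $z$ gives
$$\Phi(x,\hat z,y)\le\min_{z^-\le z\le z^+}\Phi(x,z,y).$$
Moreover, $\hat z$ increases with $x$ and $y$, and $|\hat z(x^\pm,y^\pm)-z^\pm|\le4\delta^3$. So $\hat z\in[0,1]$ is feasible, and we substitute it for $z$.

Do this for all marked variables. Rescale the other variables to $[0,1]$ and apply Lemma 1 with accuracy $\delta$. The result is a chain with at most $4k/5$ variables and $O(L)$-links. Solving it recursively gives a point of $[0,1]^k$ whose value is at most the minimum of $F$ on the box plus $O(k2^L\delta)$.

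**Step 5: conclusion.** Return the best of these points and of all corners. To see that this is correct, take a leaf whose pivot interval contains the pivot of a global minimizer. If the leaf is good, clamping shows that it contains a point of value at most $\min F+2\delta^{11}$, and Step 4 applies. Otherwise its pivot interval has length $\delta$. Since $V$ is $O(2^L)$-Lipschitz, its lower corner has value $\min F+O(2^L\delta)$. In both cases the total error is below $2^{-L}$.

Each call makes $O(kL^8)$ recursive calls and does polynomial work besides. Each recursive call either turns a cycle into a path or multiplies $k$ by at most $4/5$. The depth is therefore $O(\log k)$. The precision parameter grows by a constant factor per level, so it stays below $k^{O(1)}L$. The total time is $(kL)^{O(\log k)}$. ∎

### 3.2 The prescribed curvature problem

Write $G=G_\eta$ and fix a minimizer $E^*$. By planar regularity theory [15, Chapters 21 and 28] and the Euler–Lagrange equation, $\partial E^*$ is a finite, possibly empty, union of disjoint smooth closed curves of curvature $\eta$. Each has length at least $1/n$. Also $\operatorname{Per}(E^*)\le n$, since $G(E^*)\le0$. Let $e$ be the unit tangent, oriented with $E^*$ on its left.

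Fix $\beta=10^{-3}$ and $\alpha=\beta/20$. Let $h=1/(Cn)$, where $C$ is a sufficiently large absolute integer. The mesh size $h$ will not depend on the accuracy.

We first find the direction in which $\partial E^*$ would pass near each grid point, without finding out where it does pass.

**Lemma 3.** *One can compute in polynomial time rational vectors $\zeta(p)$, for $p$ in the grid of step $h$, such that $|\zeta(p)-e(x)|\le\alpha$ whenever $x\in\partial E^*$ and $|x-p|\le5h$.*

*Proof.* By truncation, smoothing and the coarea formula,
$$\min G=\inf_{u\in W^{1,1}(\mathbb T)}\int\big(|\nabla u|-\eta u+n\operatorname{dist}(u,[0,1])\big).$$
Both terms in this convex functional, the gradient term and the term in $u$, are continuous. Fenchel duality [10], followed by a rotation of the dual field, gives a vector field $w$ with
$$|w|\le1,\qquad|\operatorname{curl}w|\le2n,\qquad-\int(\eta-\operatorname{curl}w)_+=\min G.$$
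Fejér means preserve the two bounds. By Jensen's inequality, a Fejér mean of degree $n^{O(1)}$ loses at most $h^2/2$ in the last expression.

Optimize that expression over trigonometric fields of this degree. By Bernstein's inequality, the constraints and the integral can be sampled on a grid of polynomial size. A finite convex program and a slight rescaling thus give, in polynomial time, a field with
$$|w|\le1,\qquad|\operatorname{curl}w|\le3n,\qquad-\int(\eta-\operatorname{curl}w)_+\ge\min G-h^2.$$
Stokes' formula gives $G(E^*)=\int_{\partial E^*}(1-w\cdot e)+\int_{E^*}(\operatorname{curl}w-\eta)$. Therefore
$$\int_{\partial E^*}(1-w\cdot e)\le h^2.\tag{8}$$

Let $x\in\partial E^*$ and $r=(h^2/n)^{1/3}$. In the disc of radius $r$ about $x$, let $\psi(p)$ be the line integral of $w$ along $[x,p]$. The bound on the curl gives
$$\psi(p')-\psi(p)=\int_{[p,p']}w+O(nr^2).\tag{9}$$
Let $x_\pm$ be the points of the curve at arclength $\pm r$ from $x$. Then $x_\pm=x\pm re(x)+O(nr^2)$. By (8) and Stokes' formula, $\pm\psi(x_\pm)\ge r-h^2-O(nr^2)$.

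By (9), $|\psi(x_\pm)-\psi(p)|\le|x_\pm-p|+O(nr^2)$. Using both signs, we get for $|p-x|\le6h$
$$\psi(p)=e(x)\cdot(p-x)+O(h^2/r+nr^2)=e(x)\cdot(p-x)+O\big(h(nh)^{1/3}\big).$$
It suffices to take for $\zeta(p)$ a rational approximation of the vector of line integrals of $w/h$ along the two grid edges leaving $p$ in the coordinate directions. ∎

**A transverse mesh.** Triangulate the grid with parallel diagonals. Call a vertex *active* if $0.9\le|\zeta(p)|\le1.1$. Call a triangle active if its vertices are active and their vectors $\zeta$ differ pairwise by at most $2\alpha$.

Place the vertices one after another. An inactive vertex stays where it is. An active vertex keeps its vector $\zeta=\zeta(p)$ and moves to one of the positions $p+jh\zeta^\perp/200$, $0\le j\le6$. We require $|\det(\zeta,d)|\ge\beta h$ for each edge $d$ joining it to a vertex already placed. Each of its at most six placed neighbours excludes at most one position, so this is possible. Vertices move by at most $h/30$, so the angles of the triangles stay bounded away from $0$ and $\pi$.

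Orient each edge $d$ of an active triangle so that $\det(\zeta,d)<0$, where $\zeta$ belongs to the endpoint placed last. Orient the other edges arbitrarily. For an edge of the first kind,
$$\det(e',d)\le-\beta h/2\qquad\text{whenever }|e'-\zeta|\le4\alpha.\tag{10}$$
In particular, the vertices of an active triangle can be named $v_0,v_1,v_2$ so that its edges point towards the larger index.

**The energy of one triangle.** Let $T$ be active. For $0<s<1$, put $x=v_0+s(v_2-v_0)$. For $0<t<2$, let $y$ be the point of the broken line $v_0v_1v_2$ with parameter $t$, where the parametrization is affine on each edge and $v_j$ has parameter $j$. We consider the *band*
$$\beta/16\le\rho(s,t)\le16/\beta,\qquad\rho(s,t)=\frac{s(2-t)}{t(1-s)}.$$
Put $\ell=|y-x|$. Let $\nu$ be the normal to $[x,y]$ of length $\ell$ that points away from $v_0$. An arc
$$\gamma(\xi)=x+\xi(y-x)+\varphi(\xi)\nu,\qquad0\le\xi\le1,$$
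joins $x$ to $y$ with curvature $\eta$ exactly when
$$-\varphi''=\ell\,(1+\varphi'^2)^{3/2}\,\eta(\gamma),\qquad\varphi(0)=\varphi(1)=0.\tag{11}$$

**Lemma 4.** *For $(s,t)$ in the band, equation (11) has a unique solution with $|\varphi'|\le1/2$. Apart from its endpoints, the arc lies in the interior of $T$. Let $H_T(s,t)$ be its length minus the integral of $\eta$ over the part of $T$ on the side of $v_0$. Then:*

1. *$H_T$ is submodular on the band.*
2. *Consider either piece $t\le1$ or $t\ge1$ of the band. Around each of its points $(s_0,t_0)$, the restriction of $H_T$ to that piece extends holomorphically to a bidisc of radius $c_1\min(s_0,1-s_0)$, with $c_1>0$ absolute. There $|H_T|\lesssim1$ and $\operatorname{Re}\partial_s\partial_tH_T<0$.*
3. *These extensions, and polynomial approximations of $\varphi$ in $C^1$, can be computed in time polynomial in $n$, the input length and the number of digits required.*

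*Proof.* Suppose that $t\le1$. The other case is symmetric, with $v_2$, $1-s$ and $2-t$ in place of $v_0$, $s$ and $t$. In the band we have $s\asymp t$, $1-s\gtrsim1$ and $\ell\asymp hs$.

Within complex distance $1/n$ of the real plane, $|\eta|\lesssim n$. Integrating (11) twice therefore defines a contraction of $\{\|\varphi'\|\le1/2\}$, because $nh$ is small. Its fixed point satisfies $\|\varphi'\|\lesssim n|\ell|$. This holds for the supremum norm on $[0,1]$, which gives uniqueness. It also holds in the Banach algebras of power series with norms $\sum|b_j|2^j$ and $\sum|b_j|4^j$.

All this remains true for complex $(s,t)$ within $2c_1s_0$ of $(s_0,t_0)$, with $\ell$ continued analytically, and the fixed point is holomorphic in $(s,t)$. Truncation of a series does not increase the first algebra norm. The bound in the second norm shows that truncating the fixed point at degree $D$ costs $O(2^{-D})$ in the first. Iteration with truncation and rounding thus proves assertion 3.

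The midpoint of $[x,y]$ has barycentric coordinates $(1-\frac{s+t}2,\frac t2,\frac s2)$, which are all $\gtrsim s$. By concavity, the point of the chord with parameter $\xi$ is at distance $\gtrsim\ell\min(\xi,1-\xi)$ from $\partial T$. Since $|\varphi(\xi)|\lesssim nh\min(\xi,1-\xi)$, the arc stays inside $T$.

We have
$$H_T=\ell\int_0^1\sqrt{1+\varphi'^2}-\int_{\operatorname{conv}(v_0,x,y)}\eta-\ell^2\int_0^1\!\!\int_0^{\varphi(\xi)}\eta\big(x+\xi(y-x)+\omega\nu\big)\,d\omega\,d\xi .$$
After parametrizing the integrals by fixed domains, this is holomorphic in $(s,t)$ and equal to $\ell+O(n|\ell|^2)$. Cauchy's estimate and direct differentiation of $\ell$ give, on the bidisc of radius $c_1s_0$,
$$\partial_s\partial_tH_T=-\frac{st\,\det(v_1-v_0,v_2-v_0)^2}{\ell^3}+O(nh^2).$$
For small $c_1$, the fraction has real part $\asymp h/s_0$. This dominates the error when $nh$ is small, and proves assertion 2.

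Finally, $\rho$ increases with $s$ and decreases with $t$. So the rectangle spanned by two incomparable points of the band lies in the band. Integrate $\partial_s\partial_tH_T<0$ over this rectangle, cutting it at $t=1$, where $H_T$ is continuous. This proves assertion 1. ∎

**A finite lattice of labels.** Let $\delta$ be a power of $2$ comparable to $(2^{-B}/n)^{C'}$, with $C'$ a large absolute constant. A *configuration* assigns a number $s_d\in[0,1]$ to each edge $d$. It represents the initial fraction of $d$ that belongs to the set. In each triangle we require one of the following states:

* the three numbers all equal $0$, or all equal $1$;
* the triangle is active, $s_{12}=0$, and $s_{01},s_{02}\in[\delta,1-\delta]$;
* the triangle is active, $s_{01}=1$, and $s_{02},s_{12}\in[\delta,1-\delta]$.

In the last two states the triangle is *crossed*. We then put $s=s_{02}$ and $t=s_{01}+s_{12}$, and require $(s,t)$ to lie in the band.

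A configuration defines a set: in each triangle take nothing, everything, or the region of Lemma 4. The traces agree on every edge. Hence the value of $G$ on this set is
$$H=\sum_TH_T,$$
where $H_T=0$ on empty triangles and $H_T=-\int_T\eta$ on full ones.

Cut $[\delta,1-\delta]$ into $O(\log(1/\delta))$ closed intervals $I$ with dyadic endpoints and $|I|\le c_0\operatorname{dist}(I,\{0,1\})$. Here $c_0\le1/10$ is a small absolute constant. These intervals, together with $\{0\}$ and $\{1\}$, form an ordered list of *labels*.

A labelling of the edges is *admissible* if the midpoints of its labels form a configuration with $\beta/8\le\rho\le8/\beta$ in every crossed triangle. Within a product of labels, $\rho$ varies by a factor less than $2$. So every point in the product of the labels of an admissible labelling $X$ is a configuration. Let $\Gamma(X)$ be the minimum of $H$ over this product.

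**Lemma 5.** *Admissible labellings are closed under $\wedge$ and $\vee$, and $\Gamma$ is submodular. Moreover,*
$$\min G\le\min\Gamma\le\min G+2^{-B-1}.$$

*Proof.* In one triangle, the empty and full states are the least and greatest states. The crossed states are ordered as the pairs $(s,t)$ are. Two-sided bounds on $\rho$ are preserved by $\wedge$ and $\vee$, by the monotonicity of $\rho$. This proves the first claim, and Lemma 4 shows that $H$ is submodular. If two configurations have labellings $X$ and $Y$, their minimum and maximum have labellings $X\wedge Y$ and $X\vee Y$. Hence $\Gamma$ is submodular. The inequality $\min G\le\min\Gamma$ holds because $H$ is a value of $G$.

For the other inequality, we first move $\partial E^*$ off the vertices. Its $\delta$-neighbourhood has area $O(n\delta)$, and there are $O(n^2)$ vertices. So there is a vector $a$ with $|a|\lesssim(n^3\delta)^{1/2}$ such that the boundary of $\tilde E=E^*+a$ is at distance at least $\delta$ from every vertex. We may assume that $|a|\le h$.

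By Lemma 3, every triangle met by $\partial\tilde E$ is active. By (10), at each intersection with $\partial\tilde E$ an oriented edge leaves $\tilde E$ transversally. Exits and entrances alternate along an edge, so each edge is crossed at most once. A triangle contains no closed boundary curve, since the tangent is nearly constant there. It therefore contains either no boundary or a single arc, which separates $\{v_0\}$ or $\{v_0,v_1\}$ from the other vertices.

The direction of the chord of this arc is within $3\alpha$ of the vectors $\zeta$ of the triangle. By (10), the heights of $v_0,v_1,v_2$ normal to the chord increase by steps between $\beta h/2$ and $2h$. As functions of height, $s$ is affine, and $t$ is piecewise affine with slopes in ratio at most $4/\beta$. Thus $\beta/4\le\rho\le4/\beta$. The crossing points therefore form a configuration with an admissible labelling.

Each arc is a graph of slope at most $1/2$ over its chord, and solves (11) with $\eta(\cdot-a)$ in place of $\eta$. By uniqueness, $G(E^*)$ equals the energy of this configuration computed with $\eta(\cdot-a)$. The proof of Lemma 4 shows that this energy is holomorphic in $a$ and bounded by $n^{O(1)}$ for $|a|\le1/(2n)$. Replacing $a$ by $0$ changes it by at most $n^{O(1)}|a|\le2^{-B-1}$. ∎

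*Proof of Theorem 2.* Fix an admissible labelling. Each crossed edge belongs to two crossed triangles, and each crossed triangle has two crossed edges. The free variables therefore form disjoint cycles of total length $O(n^2)$. Rescale each label to $[0,1]$. If $c_0$ is small, Lemma 4 shows that every $H_T$ satisfies the assumptions of Lemma 1. Theorem 3 then computes $\Gamma$ within $2^{-B'}$, together with a configuration achieving this accuracy, in time $(n+S+B+B')^{O(\log n)}$.

It remains to minimize $\Gamma$ with polynomially many such evaluations. We use the standard extension of a submodular function from a lattice of sets [19, §49.3]. Number the labels from $0$, and identify a labelling with the set of pairs $(d,j)$, $j\ge1$, such that the label of $d$ is at least $j$. The admissible sets are closed under union and intersection, and include the empty and full sets.

For an arbitrary set $X$ of pairs, let $\bar X$ be the least admissible set containing it. To compute $\bar X$, give each edge the largest label required by $X$. Then repeatedly raise the labels of a triangle to the least locally admissible triple above them. This takes polynomial time.

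Take $M=n^{O(1)}$ with $M\ge2\max|\Gamma|$. Then $\Gamma+M|\cdot|$ is increasing and submodular on admissible sets. Since $\overline{X\cup Y}=\bar X\cup\bar Y$ and $\overline{X\cap Y}\subset\bar X\cap\bar Y$, the function
$$\tilde\Gamma(X)=\Gamma(\bar X)+M(|\bar X|-|X|)$$
is submodular on all sets. It has the same minimum as $\Gamma$.

The Lovász extension of $\tilde\Gamma$ is convex, and its minimum on the unit cube is $\min\tilde\Gamma$ [14]. At each point of the cube, it is an explicit convex combination of polynomially many values of $\tilde\Gamma$. Apply (E2), take the best set $X$ in the final combination, and pass to $\bar X$. This gives a nearly optimal admissible labelling.

Compute a nearly optimal rational configuration for it. Replace each $\varphi$ by a rounded truncation of its power series, corrected to vanish at $0$ and $1$. By Lemmas 4 and 5, the resulting spline set has $G\le\min G+2^{-B}$. Its perimeter and Fourier coefficients are computed by the same series expansions as $H_T$. ∎

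### 3.3 Denoising

*Proof of Corollary 1.* We use standard properties of the denoising problem [6]. The comparison principle and translation invariance give $\|u\|_\infty\le n$ and $\operatorname{Lip}(u)\le\operatorname{Lip}(g)\lesssim n^2$. The optimality condition gives $\operatorname{Per}(E)\ge\int_E(g-u)$ for all $E$, with equality for $E_t=\{u>t\}$. Consequently,
$$G_{g-t}(E)-G_{g-t}(E_t)\ge\int_{E\triangle E_t}|u-t|.$$

Let $x$ be the given point. Choose a square $Q$ about $x$, of side $\asymp\varepsilon/n^2$, on which $|u-u(x)|\le\varepsilon$. For $|t|\le n$, apply Theorem 2 to $g-t$ with accuracy $\varepsilon|Q|/4$, and let $E$ be the output. If $u(x)\ge t+2\varepsilon$, then $E$ covers at least three quarters of $Q$. If $u(x)\le t-2\varepsilon$, it covers at most one quarter.

Since $\partial E$ consists of $O(n^2)$ Lipschitz graphs, testing membership on a grid of $n^{O(1)}$ points of $Q$ distinguishes these cases. Bisection in $t$ finds $u(x)$ within $O(\varepsilon)$, and it remains to divide $\varepsilon$ by a constant. ∎

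## 4 Conclusion & Outlook

For band-limited measurements, the planar total-variation problem has near-minimizers with at most $m$ atoms that can be computed at a cost polynomial in the number of correct digits of the objective, for each fixed bandwidth. The mesh only has to resolve the bandwidth. All further accuracy comes from moving crossing points along its edges.

Our bound is quasi-polynomial rather than polynomial in the bandwidth. The exponent $\log K$ comes from Theorem 3 alone, since every other step is a polynomial-time reduction. Two cases are not covered. Piecewise constant measurement functions destroy the analyticity of the links when a curve is tangent to a pixel edge. In dimension three the boundaries are surfaces, so their energy is no longer a chain.

## References

1. B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. *SODA*, 2020.
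2. F. Bach. Submodular functions: from discrete to continuous domains. *Math. Program.* 175, 2019.
3. C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.* 29, 2019.
4. K. Bredies, M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calc. Var. PDE* 59, 2020.
5. B. Buzbee, G. Golub, C. Nielson. On direct methods for solving Poisson's equations. *SIAM J. Numer. Anal.* 7, 1970.
6. A. Chambolle, V. Caselles, D. Cremers, M. Novaga, T. Pock. An introduction to total variation for image analysis. In *Theoretical Foundations and Numerical Methods for Sparse Recovery*, De Gruyter, 2010.
7. A. Chambolle, T. Pock. Approximating the total variation with finite differences or finite elements. *Handbook of Numerical Analysis* 22, 2021.
8. G. Cristinelli, J. A. Iglesias, D. Walter. Linear convergence of a one-cut conditional gradient method for total variation regularization. arXiv:2504.16899.
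9. Y. De Castro, V. Duval, R. Petit. Towards off-the-grid algorithms for total variation regularized inverse problems. arXiv:2104.06706.
10. I. Ekeland, R. Temam. *Convex Analysis and Variational Problems*. SIAM, 1999.
11. A. Flinth, P. Weiss. Exact solutions of infinite dimensional total-variation regularized problems. arXiv:1708.02157.
12. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
13. D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley, 1980.
14. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.
15. F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge, 2012.
16. J. Mitchell, C. Papadimitriou. The weighted region problem. *J. ACM* 38, 1991.
17. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 1992.
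18. L. Rudin, S. Osher, E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D* 60, 1992.
19. A. Schrijver. *Combinatorial Optimization*. Springer, 2003.
20. W. Thurston. The theory of foliations of codimension greater than one. *Comment. Math. Helv.* 49, 1974.
21. D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26, 1978.
22. Y. Yomdin. Local complexity growth for iterations of real analytic mappings and semicontinuity moduli of the entropy. *Ergodic Theory Dynam. Systems* 11, 1991.
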